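# The Computational Cost of Saturated Models for Non-Monotone Missing Binary Outcomes

Claude

*Autonomous unpublished manuscript*

**Summary.** Lee et al. (2021) made sensitivity analysis feasible for long sequences of binary outcomes by replacing a saturated model with a Markov-restricted one. We ask whether a different saturated model could have avoided the exponential cost. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no saturated identifying assumption that is correct under missingness completely at random (MCAR) allows the means and pairwise moments of $K$ outcomes to be estimated in worst-case polynomial time, to within a suitable inverse power of $\log K$. This holds even when visits are missed independently with an arbitrarily small fixed probability. It also applies to every imputation algorithm that fills in binary values. We then construct a saturated sensitivity analysis model whose benchmark is correct under MCAR. In this model, the moments of neighboring outcomes can be estimated in time linear in $K$. Their average squared error is of order $1/n$, uniformly in $K$, provided neighboring visits are jointly observed with probability bounded away from zero. For a general graph of visit pairs, with possibly dependent missingness indicators, the least cost over all such assumptions is at most exponential in the treewidth, up to a polynomial factor. If satisfiability has no subexponential circuits, it is at least exponential in a power of the treewidth.

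## 1. Introduction

Trials with many scheduled assessments usually have non-monotone missing data, so the distribution of the outcomes can be recovered only under an identifying assumption. Sensitivity analysis calls for a *saturated* assumption, one that places no restrictions on the observed data. Examples include missing at random (Gill et al., 1997), the complete-case restriction (Little, 1993), the permutation model (Robins, 1997), no self-censoring (Shpitser, 2016; Sadinle and Reiter, 2017) and pattern graphs (Chen, 2022). Each gives the right answer when the data are missing completely at random (MCAR). Each is expressed through tables whose size is exponential in the number of visits, $K$.

Scharfstein et al. (2022) built a sensitivity analysis around the permutation model. Lee et al. (2021) found that it could not be run beyond about 15 visits, and obtained a cost linear in $K$ by imposing Markov restrictions. Their model is no longer saturated, and it excludes MCAR laws whose outcomes are not Markov. They asked which other tractable procedures could be developed. The most desirable answer would be a saturated assumption that is cheap to compute with.

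In this paper, we study all saturated assumptions that are correct under MCAR, and call them *benchmarks*. We prove three results.

1. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, **no benchmark is tractable for all pairwise moments**, in the worst case and at inverse polylogarithmic accuracy (Theorem 3). Any fixed positive rate of independent missingness is enough. At that accuracy, no polynomial-time binary imputation algorithm recovers these moments for all MCAR laws.
2. There is a saturated sensitivity analysis whose cost is linear in $K$ for moments of neighboring visits (Theorem 5 and Corollary 6). It needs a lower bound on the probability of attending neighboring visits, but no Markov assumption.
3. Between these cases, the cost is governed by the treewidth of the graph of requested pairs (Theorem 7). The lower bound allows dependent missingness indicators and assumes that satisfiability has no subexponential circuits.

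Deciding whether given pairwise moments belong to some binary distribution is NP-hard (Pitowsky, 1991), and Berrett and Samworth (2023) connected such compatibility problems to testing MCAR. This suggests hardness when each participant attends very few visits. It does not cover nearly complete records, and with complete records the sample moments solve our problem.

The closest result in spirit is due to Ullman and Vadhan (2011). They showed, under a cryptographic assumption, that differentially private synthetic data preserving two-way marginals are hard to generate. Our proof treats the analyst as an eavesdropper on a computation. It adapts the secret-shared computations of Goldreich et al. (1987) and Ishai et al. (2003, 2007), and the reduction of noisy leakage to erasures of Duc et al. (2014). Ananth et al. (2018) showed that leakage rates close to one can be tolerated with sufficiently large gates. We need binary variables and constraints expressible by pairwise moments, and we give a self-contained construction. The passage to treewidth follows the strategy of Chandrasekaran et al. (2008) for graphical models.

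Section 2 sets out notation and Section 3 defines benchmarks. Section 4 gives the intractability theorem. Sections 5 and 6 treat identification and inference in the new model. Section 7 discusses the scope of the results. The longer proofs are in the Appendix.

## 2. Notation

Let $Y_k\in\{0,1\}$ be the outcome at visit $k=1,\ldots,K$, and let $R_k$ indicate that it is observed. Put $O_k=Y_k$ if $R_k=1$ and $O_k={?}$ otherwise. Write $\overline Y$, $\overline R$ and $\overline O$ for the corresponding vectors. The data are $n$ independent copies of $\overline O$, with law $P$ and empirical law $P_n$.

We call $P$ *positive* if it gives positive mass to every point of $\{0,1,?\}^K$. We call it an *MCAR law* if it is induced by a full law under which $\overline R$ and $\overline Y$ are independent. For positive $P$ that full law is unique, because it equals

$$
P^\circ(\overline y,\overline r)=P(\overline O=\overline y\mid \overline R=\overline 1)\,P(\overline R=\overline r).
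$$

For a nonempty set $S$ of visits, let $Y_S=\prod_{k\in S}Y_k$, $R_S=\prod_{k\in S}R_k$ and $p_S=P(R_S=1)$. The *second moments* are the numbers $E[Y_S]$ with $|S|\le2$, so they include the means. For a multilinear polynomial $H$, let $|H|_1$ be the sum of the absolute values of its nonconstant coefficients.

## 3. Saturated Benchmark Models

A *benchmark* assigns, for every $K$ and every positive $P$, a law $\Phi(P)$ of $(\overline Y,\overline R)$ such that

- **(B1)** $\Phi(P)$ induces the observed data law $P$;
- **(B2)** $\Phi(P)=P^\circ$ whenever $P$ is an MCAR law.

We do not require a graphical description, a formula or continuity. All the saturated assumptions listed in Section 1 are benchmarks.

Let $\mathcal P_\pi$ be the set of positive laws under which $R_1,\ldots,R_K$ are mutually independent with $P(R_k=0)=\pi$. This constrains only the marginal law of $\overline R$. Consider an algorithm that draws observations from $P$ and reports second moments. We call it

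- *$\varepsilon$-valid* if, for every MCAR law in $\mathcal P_\pi$, with probability at least $2/3$ all reported moments are within $\varepsilon$ of the true ones;
- *$\varepsilon$-coherent* if, for every law in $\mathcal P_\pi$, with probability at least $2/3$ all reported moments are within $\varepsilon$ of those of some single distribution on $\{0,1\}^K$.

An algorithm that estimates the second moments of a benchmark to within $\varepsilon$, with probability at least $2/3$ throughout $\mathcal P_\pi$, has both properties.

> **Computational terms.** Algorithms may be randomized, and their running time includes reading the data. The statement $\mathrm{NP}\subseteq\mathrm{BPP}$ means that satisfiability has a randomized polynomial-time algorithm; it is widely believed to be false. Our samplers use coins with rational biases. Fair coins reproduce these with exponentially small error, which we ignore.
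>
> A *tree decomposition* of a graph is a tree of vertex sets, called bags, such that every vertex and edge lies in a bag and the bags containing any given vertex form a subtree. Its width is the largest bag size minus one. The *treewidth* is the smallest possible width. Joining visits that are at most $m$ apart gives treewidth at most $m$.

## 4. Intractability

A *simple system* is a set of equations of degree at most two over $\mathbb F_2$, in which each equation has at most three variables and each variable occurs in one or two equations. Its *defect*, $d(\mathcal S)$, is the smallest number of equations violated by any assignment.

The limit on occurrences is easy to meet. The equation

$$
x+y+z+xy+yz+zx=0 \tag{1}
$$

holds exactly when $x=y=z$. A variable used $f>2$ times can therefore be replaced by copies joined by a tree of $f-2$ such equations.

We will encode a solution as an outcome vector in such a way that a small fraction of missing values conceals it. The first lemma spreads each equation over several bit strings, which we call *cards*. Both lemmas are proved in the Appendix.

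**Lemma 1.** *Let $\mathcal S$ be a simple system and $v\ge2$. In polynomial time one can construct $v$ cards of $4v$ bits for each equation, together with a collection of checks. Each check involves one or two cards and is computed by a circuit with $O(v)$ gates. Two cards in a check belong to the same equation or to equations sharing a variable. Each card is in at most $4v$ checks. Moreover:*

*(a) Every filling of the cards determines an assignment that satisfies each equation whose cards pass all their checks.*

*(b) Every solution of $\mathcal S$ has an associated random filling that passes all checks.*

*(c) Given a set $W$ of cards, call an equation exposed if all $v$ of its cards are in $W$. The restriction to $W$ of the filling in (b) can be sampled in polynomial time using only the values of the variables in exposed equations.*

Applying Lemma 1 twice, and then writing the cards as binary outcomes, gives the following.

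**Lemma 2.** *For every rational $\pi\in(0,1)$ there is an integer $C$ with the following property. Let $\mathcal S$ be a simple system with $s$ equations, and let $N\ge2$. In time polynomial in $s$ and $N$ one can construct*

- *an integer $K$ with $s\le K\le sN^C$,*
- *a quadratic polynomial $H$ on $\{0,1\}^K$ with integer coefficients and $|H|_1\le sN^C$, and*
- *a polynomial-time sampler for an observed data law $P_{\mathcal S}$ whose indicators are mutually independent with $P_{\mathcal S}(R_k=0)=\pi$,*

*such that:*

*(a) $H(\overline y)\ge d(\mathcal S)N^{-C}$ for every $\overline y$.*

*(b) If $d(\mathcal S)=0$, then $P_{\mathcal S}$ is within total variation distance $s2^{-N}$ of an MCAR law that has the same distribution of $\overline R$ and satisfies $H(\overline Y)=0$ almost surely.*

The sampler is not given a solution. It runs whether or not one exists.

**Theorem 3.** *For every rational $\pi\in(0,1)$ there is a constant $B$ such that the following holds with $\varepsilon=(\log K)^{-B}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm running in time polynomial in $K$ is both $\varepsilon$-valid and $\varepsilon$-coherent. In particular, unless $\mathrm{NP}\subseteq\mathrm{BPP}$:*

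*(a) There is no benchmark whose second moments can be estimated in polynomial time to within $\varepsilon$, with probability at least $2/3$, throughout $\mathcal P_\pi$.*

*(b) No polynomial-time algorithm returns one or more completed binary data sets whose pooled second moments are $\varepsilon$-valid.*

*Proof.* We use the following form of the PCP theorem (Arora et al., 1998; Feige, 1998). Consider 3-CNF formulas in which every variable occurs in five clauses. For some $\delta_0>0$, it is NP-hard to distinguish satisfiable formulas from those for which every assignment violates at least a fraction $\delta_0$ of the clauses.

Replace a clause with literals $\ell_1,\ell_2,\ell_3$ by the equations $g=(1+\ell_1)(1+\ell_2)$ and $g(1+\ell_3)=0$, where $g$ is new. Then copy variables using (1). The result is a simple system of linear size, and each violated equation accounts for at most five violated clauses. Hence, for some rational $\delta\in(0,1)$, it is NP-hard to distinguish $d(\mathcal S)=0$ from $d(\mathcal S)\ge\delta s$.

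Apply Lemma 2 with $N=\lceil\log_2s\rceil^2$. Put $\eta=\delta N^{-2C}/8$ and $B=4C+1$. Since $K\ge s$, we have $\varepsilon\le\eta$ for large $s$.

Draw observations from $P_{\mathcal S}$ and flip each observed outcome independently with probability $\eta$. The resulting law is in $\mathcal P_\pi$. Run the supposed algorithm on these observations, and substitute its reported moments into $H$ to obtain a number $\widehat H$.

Suppose $d(\mathcal S)\ge\delta s$. By Lemma 2(a), every distribution on $\{0,1\}^K$ has $E[H]\ge\delta sN^{-C}$. By coherence, with probability at least $2/3$,

$$
\widehat H\ge\delta sN^{-C}-\varepsilon|H|_1\ge\tfrac78\,\delta sN^{-C}.
$$

Suppose $d(\mathcal S)=0$. Applying the same flips to the MCAR law of Lemma 2(b) gives an MCAR law in $\mathcal P_\pi$ with $E[H]\le2\eta|H|_1$. The algorithm reads $s^{O(1)}$ observations. Its input is therefore within total variation distance $s^{O(1)}2^{-N}=o(1)$ of a sample from this MCAR law. By validity, with probability at least $2/3-o(1)$,

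$$
\widehat H\le(2\eta+\varepsilon)|H|_1\le\tfrac38\,\delta sN^{-C}.
$$

Comparing $\widehat H$ with $\delta sN^{-C}/2$, and taking a majority over repetitions, solves an NP-hard problem in randomized polynomial time.

Part (a) follows from the remark after the definitions in Section 3. Part (b) follows because the pooled moments of binary data sets are always coherent. ∎

Each property alone is easy to obtain. By Hoeffding's inequality, available-case averages are $\varepsilon$-valid with a sample size polylogarithmic in $K$. Filling every gap with zero is coherent. Note also that part (b) asks for accuracy only when the data really are MCAR.

## 5. Identification

Theorem 3 concerns the moments of all pairs of visits. Trial analyses often need only neighboring visits, for example to describe relapse or short runs of abstinence. We now construct a saturated model suited to such targets.

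Fix a family $\mathcal A$ of nonempty sets of visits and weights $\omega_S>0$. Equip $\mathbb R^{\mathcal A}$ with the inner product $\langle z,z'\rangle=\sum_S\omega_Sz_Sz'_S$ and its norm. For an observation $\overline o$, let $\mathcal C_{\overline o}$ be the convex hull of the vectors $(y_S)_{S\in\mathcal A}$ over all binary completions $\overline y$ of $\overline o$. The moment vectors of full laws that induce $P$ form the polytope

$$
\mathcal C(P)=\sum_{\overline o}P(\overline o)\,\mathcal C_{\overline o}.
$$

This is the usual description of an identified set as the expectation of a random set (Beresteanu et al., 2011).

For a sensitivity parameter $\alpha$, define the available-case moments and their tilted versions by

$$
a_S=E_P[Y_S\mid R_S=1],\qquad a_S^\alpha=\frac{e^\alpha a_S}{1-a_S+e^\alpha a_S}.
$$

Our assumption is that the true moments are as close to these values as the observed data permit:

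$$
\mu^\alpha(P)=\operatorname*{arg\,min}_{z\in\mathcal C(P)}\|z-a^\alpha\|. \tag{2}
$$

To specify the rest of the distribution, let $\Phi_\alpha(P)$ minimize the Kullback–Leibler divergence $\mathrm{KL}(Q\,\|\,P^\circ)$ among full laws $Q$ that induce $P$ and have moments $\mu^\alpha(P)$.

**Lemma 4.** *For every positive $P$ and every $\alpha$, the law $\Phi_\alpha(P)$ exists, is unique and induces $P$. The map $\Phi_0$ is a benchmark. As $\alpha\to\infty$, $\mu^\alpha(P)$ tends to the moments obtained by setting every missing outcome to one. As $\alpha\to-\infty$, it tends to those obtained by setting every missing outcome to zero.*

*Proof.* Both minimizations have a continuous, strictly convex objective on a nonempty compact convex set. Under MCAR, $a^0$ is the true moment vector, so it lies in $\mathcal C(P)$. Then $P^\circ$ is feasible and has divergence zero.

As $\alpha\to\infty$, $a^\alpha$ tends to the vector of ones. Filling all gaps with ones gives the coordinatewise largest point of $\mathcal C(P)$, which is therefore the point nearest to that vector. Projection is continuous, so the first limit follows. The second is proved in the same way. ∎

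Every value of $\alpha$ thus fits the observed data law exactly.

## 6. Inference

Let $\widehat a_S$ be the sample mean of $Y_S$ among participants with $R_S=1$, or $1/2$ if there are none. Let $\widehat a^\alpha_S$ be its tilted version. Choose a subfamily $\mathcal A'\subseteq\mathcal A$ to use in the computation.

We solve the empirical version of (2) by the Frank–Wolfe method. Dwork et al. (2015) used projection with this method to release private marginals. Start with the moment vector $z^{(0)}$ of any completed data set. For $j=0,\ldots,n-1$:

- Complete each participant's record so as to minimize $\sum_{S\in\mathcal A'}\omega_S(z^{(j)}_S-\widehat a^\alpha_S)\,y_S$. Let $x^{(j)}$ be the moment vector of this completed data set.
- Set $z^{(j+1)}=\{jz^{(j)}+2x^{(j)}\}/(j+2)$.

The estimator $\widetilde\mu=z^{(n)}$ is the moment vector of a weighted collection of $n$ completed data sets. Only its coordinates in $\mathcal A'$ need to be stored.

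**Theorem 5.** *For every positive $P$ and all $K$, $n$ and $\alpha$,*

$$
E\|\widetilde\mu-\mu^\alpha(P)\|^2\le\frac{14e^{2|\alpha|}}{n}\sum_{S\in\mathcal A}\frac{\omega_S}{p_S}+2\sum_{S\in\mathcal A\setminus\mathcal A'}\omega_S. \tag{3}
$$

*Join two visits when they lie in a common member of $\mathcal A'$. Given a tree decomposition of this graph of width $w$, with at most $K$ bags, the computation takes $O\{n^2K(w+1)2^w\}$ arithmetic operations.*

The proof is in the Appendix. Define the *span* of $S$ to be $\max S-\min S+1$.

**Corollary 6.** *Let $P$ be positive.*

*(a) Let $m<K$, and let $\mathcal A=\mathcal A'$ consist of all sets of span at most $m+1$, with unit weights. Suppose any $m+1$ consecutive visits are all observed with probability at least $p$. Then the mean squared error, averaged over $\mathcal A$, is at most $14e^{2|\alpha|}/(np)$. The cost is $O\{n^2K(m+1)2^m\}$.*

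*(b) Let $\mathcal A$ contain all nonempty sets, with $\omega_S=8^{-\mathrm{span}(S)}$. For $n\ge2$, let $\mathcal A'$ contain those of span at most $\lceil\log_4n\rceil$. Suppose that, for each $\ell\le K$, any $\ell$ consecutive visits are all observed with probability at least $2^{-\ell}$. Then, for every $\ell$,*

$$
\frac1K\sum_{\mathrm{span}(S)\le\ell}E(\widetilde\mu_S-\mu^\alpha_S)^2\le\frac{15e^{2|\alpha|}8^\ell}{n}.
$$

*The completed data sets are produced in $O(Kn^{5/2}\log n)$ operations.*

*Proof.* Part (a) is immediate. For (b), there are at most $K2^\ell$ sets of span $\ell$. The two sums in (3) are therefore at most $K$ and $K/(3n)$. ∎

By inclusion–exclusion, the moments in (a) determine the joint distribution of any $m+1$ consecutive outcomes. Part (b) shows that a single model serves every window length.

We may also take $\mathcal A=\mathcal A'$ to contain all singletons and pairs, with unit weights and $\alpha=0$. By (3) and Markov's inequality, polynomially many observations then give an estimator that is both valid and coherent at the accuracy of Theorem 3. The obstacle in that theorem is therefore purely computational.

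We now turn to an arbitrary graph $G$ on the $K$ visits. Consider randomized Boolean circuits that read independent observations and estimate a benchmark's moments for all vertices and edges of $G$. Require all errors to be at most $K^{-2}$, with probability at least $2/3$, for every positive $P$ with $\max_kP(R_k=0)\le\pi$. Let $T_\pi(G)$ be the smallest size of such a circuit, counting inputs and outputs, **minimized over all benchmarks**.

**Theorem 7.** *Fix a rational $\pi\in(0,1/2)$, and let $G$ have $K\ge2$ vertices and treewidth $w$.*

*(a) $T_\pi(G)\le2^wK^{O(1)}$.*

*(b) Suppose that, for some $b>0$ and all large $r$, circuits deciding satisfiability of 3-CNF formulas with $r$ clauses have size at least $2^{r^b}$. Then there are $c>0$ and $w_0$, not depending on $G$, such that $T_\pi(G)\ge2^{w^c}$ whenever $w\ge w_0$.*

The proof is in the Appendix.

## 7. Discussion

The computational difficulty met by Lee et al. (2021) is not peculiar to the permutation model. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a polynomial-time method that reports all second moments must give up one of two things at the accuracy of Theorem 3. It can fail for some MCAR laws, as a Markov model does. Or it can sometimes report moments that belong to no distribution, as available-case analysis does. When the targets involve only neighboring visits, neither sacrifice is necessary.

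The lower bounds are asymptotic and concern the worst case. They do not show that a particular trial is hard to analyze, and they do not apply to the mean number of abstinent visits alone. The exponent $B$ given by our proof grows as $\pi$ decreases. We have not proved hardness at constant accuracy.

The parameter $\alpha$ in (2) tilts available-case moments, so its interpretation differs from that of the conditional log odds ratio of Scharfstein et al. (2022). Theorem 5 bounds risk but does not give a limiting distribution. Confidence intervals and a study of performance on trial data remain to be developed.

## References

Ananth, P., Ishai, Y. and Sahai, A. (2018). Private circuits: a modular approach. *CRYPTO*.

Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM* **45**.

Beresteanu, A., Molchanov, I. and Molinari, F. (2011). Sharp identification regions in models with convex moment predictions. *Econometrica* **79**.

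Berrett, T. B. and Samworth, R. J. (2023). Optimal nonparametric testing of missing completely at random and its connections to compatibility. *Annals of Statistics* **51**.

Chandrasekaran, V., Srebro, N. and Harsha, P. (2008). Complexity of inference in graphical models. *UAI*.

Chekuri, C. and Chuzhoy, J. (2016). Polynomial bounds for the grid-minor theorem. *Journal of the ACM* **63**.

Chen, Y.-C. (2022). Pattern graphs: a graphical approach to nonmonotone missing data. *Annals of Statistics* **50**.

Duc, A., Dziembowski, S. and Faust, S. (2014). Unifying leakage models: from probing attacks to noisy leakage. *EUROCRYPT*.

Dwork, C., Nikolov, A. and Talwar, K. (2015). Efficient algorithms for privately releasing marginals via convex relaxations. *Discrete and Computational Geometry* **53**.

Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM* **45**.

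Gill, R. D., van der Laan, M. J. and Robins, J. M. (1997). Coarsening at random: characterizations, conjectures, counter-examples. *Proceedings of the First Seattle Symposium in Biostatistics*.

Goldreich, O., Micali, S. and Wigderson, A. (1987). How to play any mental game. *STOC*.

Ishai, Y., Kushilevitz, E., Ostrovsky, R. and Sahai, A. (2007). Zero-knowledge from secure multiparty computation. *STOC*.

Ishai, Y., Sahai, A. and Wagner, D. (2003). Private circuits: securing hardware against probing attacks. *CRYPTO*.

Jaggi, M. (2013). Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*.

Lee, J. J. R., Mallett, A. S., Shpitser, I., Campbell, A., Nunes, E. and Scharfstein, D. O. (2021). Markov-restricted analysis of randomized trials with non-monotone missing binary outcomes. arXiv:2105.08868.

Little, R. J. A. (1993). Pattern-mixture models for multivariate incomplete data. *Journal of the American Statistical Association* **88**.

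McColl, W. F. (1981). Planar crossovers. *IEEE Transactions on Computers* **C-30**.

Pitowsky, I. (1991). Correlation polytopes: their geometry and complexity. *Mathematical Programming* **50**.

Robins, J. M. (1997). Non-response models for the analysis of non-monotone non-ignorable missing data. *Statistics in Medicine* **16**.

Sadinle, M. and Reiter, J. P. (2017). Itemwise conditionally independent nonresponse modelling for incomplete multivariate data. *Biometrika* **104**.

Scharfstein, D. O. et al. (2022). Global sensitivity analysis of randomized trials with nonmonotone missing binary outcomes: application to studies of substance use disorders. *Biometrics* **78**.

Shpitser, I. (2016). Consistent estimation of functions of data missing non-monotonically and not at random. *NeurIPS*.

Tamassia, R. and Tollis, I. G. (1986). A unified approach to visibility representations of planar graphs. *Discrete and Computational Geometry* **1**.

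Ullman, J. and Vadhan, S. (2011). PCPs and the hardness of generating private synthetic data. *TCC*.

## Appendix

### Proof of Lemma 1

All arithmetic in this proof is in $\mathbb F_2$. Write equation $c$ as $q_c=0$, and let $\mathcal E(x)$ be the set of one or two equations containing the variable $x$.

*The cards.* Associate with $x$ an array of bits indexed by $\{1,\ldots,v\}^{\mathcal E(x)}$. This is a vector or a $v\times v$ matrix. Card $(c,i)$ holds

- for each variable $x$ of $c$, its own copy of the slice of that array whose $c$-index equals $i$;
- one bit $t_{c,i,j}$ for each $j\ne i$.

This is fewer than $4v$ bits. The remaining bits are padding and are not checked.

Let $u_{c,i}$ be the vector of slice sums on card $(c,i)$, with one coordinate for each variable of $c$. Define

$$
b_c(u,u')=q_c(u+u')+q_c(u)+q_c(u')+q_c(0),\qquad q_{c,i}(u)=q_c(u)+I(i>1)\,q_c(0).
$$

Since $q_c$ has degree at most two, $b_c$ is symmetric and bilinear, and

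$$
q_c\Big(\sum_iu_{c,i}\Big)=\sum_iq_{c,i}(u_{c,i})+\sum_{i<j}b_c(u_{c,i},u_{c,j}). \tag{4}
$$

*The checks.* There are three kinds:

- **(C1)** two cards holding the same array entry agree on it;
- **(C2)** $t_{c,i,j}+t_{c,j,i}=b_c(u_{c,i},u_{c,j})$ for $i<j$;
- **(C3)** $\sum_{j\ne i}t_{c,i,j}=q_{c,i}(u_{c,i})$.

A card is in at most $3v$, $v-1$ and $1$ checks of these kinds, respectively. Each check needs $O(v)$ gates.

*Part (a).* Assign to $x$ the sum of its array, as recorded on the cards of the first equation containing it. Suppose all checks involving cards of $c$ hold. By (C1), the values assigned to the variables of $c$ form the vector $\sum_iu_{c,i}$. Adding all the equations (C2) and (C3) for $c$ cancels every $t$-bit. Thus the right side of (4) is zero, and equation $c$ holds.

*Part (b).* Given a solution, draw the arrays independently, each uniformly subject to having the value of its variable as its sum. Set the padding to zero. Then, independently for each $c$, draw the $t$-bits uniformly among the solutions of (C2) and (C3).

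These solutions can be listed as follows. Fix any index $h$.

1. Choose freely the bits $t_{c,i,j}$ with $i<j$ and $i,j\ne h$.
2. Obtain the corresponding bits $t_{c,j,i}$ from (C2).
3. For $i\ne h$, obtain $t_{c,i,h}$ from (C3) at $i$.
4. Obtain each $t_{c,h,i}$ from (C2).

The only remaining check is (C3) at $h$. It follows from (4), because equation $c$ is satisfied. The procedure is thus a bijection from the free bits to the solutions. For every choice of $h$, uniform free bits give the uniform distribution.

*Part (c).* For each unexposed equation $c$, choose $h(c)$ with $(c,h(c))\notin W$. We sample all cards other than these omitted ones.

If $x$ occurs in an exposed equation, its value is known and we draw its array as in (b). Otherwise, the array entry with index $(h(c))_{c\in\mathcal E(x)}$ appears only on omitted cards. The other entries are independent uniform bits whatever the value of $x$, so we draw them directly.

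For an exposed equation we then carry out steps 1–4 with $h=1$. For an unexposed equation we carry out steps 1–3 with $h=h(c)$. These three steps use only the vectors $u_{c,i}$ with $i\ne h(c)$, which have already been drawn. ∎

The sampling procedure in (c) is defined for arbitrary input values, even if $\mathcal S$ has no solution.

### Proof of Lemma 2

The construction has three stages. The first conceals a solution when a small fraction of the equations is revealed. The second tolerates a revealed fraction close to one. The third produces binary outcomes.

*Stage 1.* Apply Lemma 1 to $\mathcal S$ with $N$ cards per equation. Call these the *outer cards*. We convert their checks into a simple system $\mathcal S'$.

Give each check its own circuit of $O(N)$ gates, each with at most two inputs. Introduce a variable and an equation for each gate, and an equation requiring the circuit to accept. Then use (1) to copy any variable that occurs more than twice.

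Each equation of $\mathcal S'$ has one or two outer cards as *owners*. An equation that copies a card bit is owned by that card. Every other equation comes from a check and is owned by the cards in that check. A filling that passes all checks extends to a solution of $\mathcal S'$. In this extension, the variables of each equation are efficiently computable from its owners alone.

The cards of one equation of $\mathcal S$ are in $O(N^2)$ checks. Together they therefore own at most $D=O(N^3)$ equations of $\mathcal S'$. In particular, $s\le|\mathcal S'|\le sD$.

We claim that

$$
d(\mathcal S')\ge d(\mathcal S)/8. \tag{5}
$$

Take an assignment violating $d$ equations of $\mathcal S'$, and read each outer card bit from one designated copy. Set unused bits to zero. Mark an equation of $\mathcal S$ if one of its cards owns a violated equation. At most $2d$ equations are marked.

Each equation shares variables with at most three others, so at most $8d$ equations are marked or share a variable with a marked one. For every other equation, all checks involving its cards pass. Lemma 1(a) gives an assignment violating at most $8d$ equations of $\mathcal S$. This proves (5).

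*Stage 2.* Apply Lemma 1 to $\mathcal S'$ with

$$
v=\lceil4/\pi\rceil\,\lceil\log_2(4D)\rceil
$$

cards per equation. Call these the *inner cards*. A check involves cards of at most two equations. By Lemma 1(a) and (5), every filling of the inner cards violates at least $d(\mathcal S)/16$ checks.

*Stage 3.* Put $L=\lceil8(4v+1)/\pi\rceil$. Give each inner card a block of $2^{4v}L$ visits, with $L$ visits labeled by each possible content $\sigma$ of the card. To encode $\sigma$, choose one of the visits labeled $\sigma$ uniformly and set its outcome to one. Set all other outcomes in the block to zero.

Define

$$
H(\overline y)=\sum_{\text{blocks }J}\Big(1-\sum_{k\in J}y_k\Big)^2+\sum_{\text{inner checks }\chi}H_\chi(\overline y),
$$

reduced using $y_k^2=y_k$. For a check on two cards, $H_\chi$ is the sum of $y_ky_l$ over pairs of visits, one from each block, whose labels violate the check. For a check on one card, it is the sum of $y_k$ over visits whose label violates it.

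Since $2^{4v}=N^{O(1/\pi)}$, both $K$ and $|H|_1$ are at most $sN^C$ for a constant $C$ depending only on $\pi$.

*Part (a).* Given $\overline y$, fill each card with the label of some visit in its block whose outcome is one. If the block contains no one, fill the card arbitrarily.

A violated check whose blocks all contain a one contributes at least one to $H$. A block of zeros contributes one to $H$ and is involved in at most $4v$ checks. Hence the number of violated checks is at most $4vH(\overline y)$, and

$$
H(\overline y)\ge\frac{d(\mathcal S)}{64v}.
$$

Enlarging $C$ if necessary proves (a).

*Part (b).* Suppose $\mathcal S$ has a solution. Pass it through the three stages, using Lemma 1(b) twice. This gives a random $\overline Y$ with $H(\overline Y)=0$. Delete each outcome independently with probability $\pi$. We show how to sample the resulting MCAR law, up to a small error, without the solution.

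Draw $\overline R$ first. Within a block, let $n_\sigma$ be the number of missed visits labeled $\sigma$, and list the $L$ visits with that label so that the missed ones come first. For each block, draw an independent index $l$ uniformly from $\{1,\ldots,L\}$. If the card has content $\sigma$, place the one at the $l$th visit in the list for $\sigma$. Given $\overline R$ and the cards, these positions are independent and uniform. So this procedure gives the correct joint law of $(\overline Y,\overline R)$.

If $l\le\min_\sigma n_\sigma$, every observed outcome in the block is zero, whatever the card contains. In that case the card need not be consulted. Let $W_2$ be the set of the remaining inner cards. It is independent of all card contents, and different cards enter it independently.

The Chernoff bound gives $\Pr(n_\sigma\le\pi L/2)\le e^{-\pi L/8}$. Therefore

$$
\Pr(\text{a given card is not in }W_2)=\frac{E[\min_\sigma n_\sigma]}{L}\ge\frac\pi2\big(1-2^{4v}e^{-\pi L/8}\big)\ge\frac\pi4 .
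$$

The equations of $\mathcal S'$ are thus exposed by $W_2$ independently, each with probability at most $e^{-\pi v/4}\le1/(4D)$.

Let $W_1$ be the set of outer cards that own an exposed equation of $\mathcal S'$. Suppose $W_1$ contains all $N$ cards of some equation of $\mathcal S$. Each equation of $\mathcal S'$ has at most two owners, so at least $j=\lceil N/2\rceil$ of the equations owned by these cards are exposed. There are at most $D$ such equations. A union bound gives

$$
\Pr(W_1\text{ exposes an equation of }\mathcal S)\le sD^j(4D)^{-j}\le s2^{-N}. \tag{6}
$$

The sampler for $P_{\mathcal S}$ is as follows.

1. Draw $\overline R$ and the indices $l$, and compute $W_2$ and $W_1$.
2. If the event in (6) occurs, report zero at every observed visit and stop.
3. Sample the outer cards in $W_1$ by Lemma 1(c). No variable values are needed.
4. From these cards, compute the variables in the exposed equations of $\mathcal S'$.
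5. Sample the inner cards in $W_2$ by Lemma 1(c), and report the observed outcomes.

It runs in polynomial time for every $\mathcal S$ and gives $\overline R$ the required law.

Now suppose a solution exists, and condition on the draws in step 1. These draws fix $W_1$ and $W_2$ and are independent of both random fillings. Outside the event in (6), Lemma 1(c) shows that steps 3–5 reproduce the conditional law of $\overline O$ exactly. The total variation distance is therefore at most $s2^{-N}$. ∎

### Proof of Theorem 5

Write $\mu=\mu^\alpha(P)$, and let $\widehat\mu$ be the exact projection of $\widehat a^\alpha$ onto $\mathcal C(P_n)$. Put

$$
\Omega=\sum_{S\in\mathcal A}\omega_S,\qquad A=\sum_{S\in\mathcal A}\frac{\omega_S}{p_S}\ge\Omega,\qquad \tau=\sum_{S\in\mathcal A\setminus\mathcal A'}\omega_S .
$$

*Sampling error.* Write $\mu=\sum_{\overline o}P(\overline o)g(\overline o)$ with $g(\overline o)\in\mathcal C_{\overline o}$, and put $\theta=a^\alpha-\mu$. Since $\mu$ is a projection, $\langle\theta,z-\mu\rangle\le0$ for all $z\in\mathcal C(P)$. Varying one summand at a time shows that

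$$
\langle\theta,z-g(\overline o)\rangle\le0\qquad\text{for every }\overline o\text{ and every }z\in\mathcal C_{\overline o}.
$$

Let $g_n=n^{-1}\sum_ig(\overline O_i)$, which belongs to $\mathcal C(P_n)$. Averaging the last inequality shows that $g_n$ is the projection of $g_n+\theta$ onto $\mathcal C(P_n)$. Projection does not increase distances, so

$$
\|\widehat\mu-g_n\|\le\|\widehat a^\alpha-g_n-\theta\|=\|(\widehat a^\alpha-a^\alpha)-(g_n-\mu)\|.
$$

Hence

$$
\|\widehat\mu-\mu\|\le\|\widehat a^\alpha-a^\alpha\|+2\|g_n-\mu\|. \tag{7}
$$

The vector $g_n$ averages independent vectors with mean $\mu$ and coordinates in $[0,1]$. Thus $E\|g_n-\mu\|^2\le\Omega/(4n)$.

The number $n_S$ of participants with $R_S=1$ is binomial, so

$$
E(\widehat a_S-a_S)^2\le E\frac1{4\max(n_S,1)}\le E\frac1{2(n_S+1)}\le\frac1{2np_S}.
$$

The tilt has Lipschitz constant $e^{|\alpha|}$ on $[0,1]$. Squaring (7) now gives

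$$
E\|\widehat\mu-\mu\|^2\le\frac{e^{2|\alpha|}A+2\Omega}{n}\le\frac{3e^{2|\alpha|}A}{n}. \tag{8}
$$

*Optimization error.* Let $f(z)=\frac12\|z-\widehat a^\alpha\|^2$, and let $f_0$ be the same sum restricted to $\mathcal A'$. On $\mathcal C(P_n)$ we have $0\le f-f_0\le\tau/2$.

When half a squared distance is minimized over a compact convex set of diameter $\Delta$, $j\ge1$ Frank–Wolfe steps leave an objective error of at most $2\Delta^2/(j+2)$ (Jaggi, 2013, Theorem 1). We apply this to $f_0$ in the coordinates $\mathcal A'$, where $\Delta^2\le\Omega$. It gives

$$
\tfrac12\|\widetilde\mu-\widehat\mu\|^2\le f(\widetilde\mu)-f(\widehat\mu)\le\frac{2\Omega}{n}+\frac\tau2. \tag{9}
$$

The first inequality holds because $\widehat\mu$ is a projection. Combining (8) and (9) with $\|\widetilde\mu-\mu\|^2\le2\|\widetilde\mu-\widehat\mu\|^2+2\|\widehat\mu-\mu\|^2$ proves (3).

*Cost.* Each member of $\mathcal A'$ is a clique, so it lies in a bag. The objective in a completion step is therefore a sum of functions on bags. Each is tabulated by subset summation in $O\{(w+1)2^w\}$ operations. Dynamic programming over the tree, with observed values held fixed, completes one record in $O\{K(w+1)2^w\}$ operations. There are $n$ records and $n$ iterations. ∎

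### Proof of Theorem 7

*Part (a).* Use Theorem 5 with $\alpha=0$, unit weights, and $\mathcal A=\mathcal A'$ equal to the vertices and edges of $G$. Here $p_S\ge1-2\pi$. By Markov's inequality, $n=\lceil42K^6/(1-2\pi)\rceil$ observations suffice. A tree decomposition can be built into the circuit, and all arithmetic involves rationals with polynomially many bits.

*Part (b).* Convert a formula with $r$ clauses into a simple system as in Theorem 3, with $r\le s=O(r)$ equations. Apply Lemma 2 with $N=3s$ and missingness probability $\pi/3$. This gives a polynomial $H$ in $K_0=s^{O(1)}$ *source* variables. Since $H$ is integer-valued, $H\ge1$ everywhere if the formula is unsatisfiable.

We move $H$ onto $G$ in two steps, each using the following substitution. Replace every nonconstant monomial by another quantity with values in $\{0,1\}$. Then add nonnegative integer penalties, multiplied by $|H|_1$, whose vanishing forces all replacements to be correct. If all penalties vanish, the value of $H$ is unchanged. Otherwise the replacements lower it by at most $|H|_1$, and the penalties raise it by at least that amount. The new polynomial is therefore never below the old one.

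*A planar graph.* Draw $K_0$ wires carrying the source variables so that every pair crosses once. Replace each crossing by the standard planar circuit of three exclusive-or gates, each built from four NAND gates (McColl, 1981). Every signal is a function of at most two sources. The crossing of wires $k$ and $l$ contains a gate whose output is $1-y_ky_l$.

Give each gate three variables $x,y,z$ of its own, and the penalty

$$
xy-2(x+y)(1-z)+3(1-z).
$$

This is zero if $z=1-xy$ and is at least one otherwise. Give each branching point a variable, and give each wire segment with ends $x,y$ the penalty $(x-y)^2$. Replace $y_ky_l$ in $H$ by one minus the corresponding gate output.

The substitution yields a quadratic polynomial $H'$ with $|H'|_1=s^{O(1)}$. The graph of its quadratic terms is planar, since each gate has become a small triangle. It has $s^{O(1)}$ vertices.

*The graph $G$.* A planar graph with $M$ vertices is a minor of a grid of side $O(M)$, by an embedding computable in polynomial time (Tamassia and Tollis, 1986). Every graph of treewidth $w$ has a grid minor of side $\Omega(w^{c_0})$, for an absolute constant $c_0>0$ (Chekuri and Chuzhoy, 2016). Build one such grid minor of $G$ into the circuit, and take $r=\lfloor w^{c_1}\rfloor$ with $c_1>0$ small.

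Each variable of $H'$ then corresponds to a connected set of vertices of $G$. These sets are disjoint, and each quadratic term corresponds to an edge between two of them. Place each quadratic term on such an edge and each linear term on a vertex of its set. Add equality penalties along a spanning tree of each set.

The substitution yields a polynomial $H''$ whose monomials are vertices and edges of $G$. For $c_1$ small and $w$ large,

$$
|H''|_1\le(1+4K)\,s^{O(1)}\le K^2/8 .
$$

*The observations.* Draw the sources from $P_{\mathcal S}$. Declare a vertex of $G$ observed when the sources assigned to it, at most two, are observed, and compute its value from them. Unused vertices are observed and have value zero. Then delete each visit independently with probability $\pi/3$, and flip each observed outcome independently with probability $K^{-2}$. The resulting law is positive, and every visit is missed with probability at most $\pi$.

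Let $T=T_\pi(G)$. If $T>2^s$, then $T>2^r$ and the claim holds. Otherwise, run an optimal circuit on these observations and substitute its output into $H''$. There are two cases.

- If the formula is unsatisfiable, then $H''\ge1$ everywhere. The result is at least $7/8$ with probability at least $2/3$.
- If the formula is satisfiable, the input is within total variation distance $Ts2^{-3s}=o(1)$ of a sample from a positive MCAR law with the same distribution of $\overline R$ and with $E[H'']\le2K^{-2}|H''|_1\le1/4$. By (B2), the result is at most $3/8$ with probability at least $2/3-o(1)$.

Repeat the test until its error probability is smaller than the reciprocal of the number of formulas. Some fixed choice of the random bits is then correct for every formula. Since $T\ge K$, this gives a deterministic circuit of size $T^{O(1)}$ for satisfiability with $r$ clauses. Hence $T^{O(1)}\ge2^{r^b}$, which proves (b). ∎

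### Example: One Equation, $v=2$

Consider the single equation $xy+z=0$. In Lemma 1, card $i$ holds bits $(x_i,y_i,z_i,t_i)$, and the checks are

$$
t_1=x_1y_1+z_1,\qquad t_2=x_2y_2+z_2,\qquad t_1+t_2=x_1y_2+x_2y_1 .
$$

Adding them gives $(x_1+x_2)(y_1+y_2)=z_1+z_2$, so two cards that pass the checks determine a solution. Either card alone consists of three uniform bits and a known function of them, whichever solution was encoded. It can therefore be simulated without knowing that solution.
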